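# Double Descent in Nuclear Norm Regularized Least Squares with a Rank Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a nuclear norm penalty keeps a matrix factorization from overfitting. We study the global minimizers of nuclear norm regularized matrix completion over $m\times n$ matrices of rank at most $d$, where $m\le n$. The noise is Gaussian, and entries are sampled independently at a rate $p\to0$ with $mp\gg\log n$. The signal has rank at most $d$, and its rank and nuclear norm are small compared with those needed to fit the noise.

First, let $m/n\to0$, let $d$ be proportional to $mp$, and let the penalty be a fixed fraction of the spectral norm of the sampled noise. We prove that the entrywise errors are asymptotically Gaussian, with an explicit variance. This variance rises until $d=mp$, falls afterwards, and is unchanged when $d/(mp)$ is inverted. Then, for every aspect ratio and every positive penalty of at most the order of that spectral norm, we characterize consistency in truncated squared error. It fails exactly when $d$ is of order $mp$ and the penalty is asymptotically below the spectral norm. Finally, no matrix of rank $O(mp)$, however it is chosen, can fit a fixed fraction of the noise and remain consistent.

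## 1 Introduction

A rank bound and a nuclear norm penalty are the two standard ways to control a matrix estimator. Liu, Shang, Cheng and Cheng [15] combine them by writing $X=UM$, with $U$ representing a point of a Grassmannian manifold, and penalizing $\|M\|_*$. For a noisy matrix $Y$ observed on a set $\Omega$, their model is

$$\min_{X\in\mathbb R^{m\times n},\ \operatorname{rank}(X)\le d}\ \frac12\|\mathcal P_\Omega(X-Y)\|_F^2+\mu\|X\|_*. \tag{1}$$

They argue from experiments that the penalty prevents overfitting, and that the error is insensitive to both $d$ and $\mu$. Their theory concerns convergence to critical points. It leaves open for which pairs $(d,\mu)$ the model overfits, and by how much.

For the convex problem, the optimal sample size without noise is now known [10, 22]. With noise, the stability bound of [5] grows with the dimension, while the sharper bounds of [6, 14] take the penalty above the spectral norm of the noise. The exact asymptotics of [12] concern a spectral estimator of fixed rank. Over-specified ranks are treated in [18] under a restricted isometry property, which entry sampling lacks.

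A separate literature studies double descent, in which the error first rises and then falls as parameters are added [3]. Exact curves are known for regression on features fixed in advance [11], and for quadratic networks with Gaussian data that are wide enough to make the problem convex [7]. Nuclear norm interpolation without a rank bound is consistent for Gaussian measurements when $m/n\to0$ [23]. A second descent in the rank has been observed in low-rank fine-tuning [16]. Problem (1) differs from the solved cases because it is non-convex, its features are learned, and its measurements are single entries.

To answer the question, we measure the parameters by

$$\rho=\lim\frac{d}{mp},\qquad \theta=\lim\frac{\mu}{\mu_c},\qquad \mu_c=\sigma\sqrt p\,(\sqrt m+\sqrt n), \tag{2}$$

where $\sigma^2$ is the noise variance. Under the assumptions of Section 2.1, we prove three results.

- **The exact error (Theorem 6).** Let $m/n\to0$, $0<\rho<\infty$ and $0<\theta<1$. The empirical distribution of the errors of a global minimizer tends to $N(0,\sigma^2R)$, where
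$$R(\rho,\theta)=\frac{h_*^2}{\rho-h_*^2},\qquad (1-h_*)\Big(1-\frac{h_*}\rho\Big)=\theta\sqrt{1-\frac{h_*^2}\rho},\qquad 0<h_*<\min(1,\rho). \tag{3}$$
- **A limit on all low-rank estimators (Theorem 13).** For fixed $\rho\ge2$, with high probability every matrix of rank at most $\rho mp$ that fits a fixed fraction of the noise has truncated squared error at least of order $1/(\rho\log\rho)$.
- **The overfitting region (Theorem 14).** For every aspect ratio, global minimizers are inconsistent in truncated squared error if and only if $0<\rho<\infty$ and $\theta<1$.

Thus the penalty gives consistency at every rank bound exactly when $\theta\ge1$. A smaller penalty leaves a window of harmful ranks, and the error vanishes on both sides of that window.

## 2 Background

### 2.1 Observation Model

Let $Y=Z+\sigma E$, where $Z$ is deterministic of rank $r\le d$, and $E$ has independent standard Gaussian entries. Each entry belongs to $\Omega$ with probability $p$, independently of the other entries and of $E$. We let $n\to\infty$, with $m\le n$ and $m/n$ convergent, and assume throughout that

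$$p\to0,\qquad \frac{mp}{\log n}\to\infty,\qquad r=o(mp),\qquad \|Z\|_*=o(\sigma m\sqrt{np}). \tag{4}$$

The last condition follows from the third if the mean square entry of $Z$ is $O(\sigma^2)$. No incoherence is assumed. We take $\mu>0$ and assume that the limits $\rho\in[0,\infty]$ and $\theta\in[0,\infty)$ in (2) exist.

By scaling, we set $\sigma=1$ from now on. Write

$$D=mp,\quad N=mnp,\quad B=N/\mu_c,\quad \theta_n=\mu/\mu_c,\quad W=\mathcal P_\Omega E,$$

so that $\frac12\sqrt{mN}\le B\le\sqrt{mN}$. We use $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\xi$ for a standard Gaussian variable. "W.h.p." means with probability tending to one.

Let $\hat X$ be any measurable choice of global minimizer of (1), and put

$$\hat\Delta=\hat X-Z,\qquad F(X)=\tfrac12\|\mathcal P_\Omega X-W\|_F^2+\mu\|X\|_*.$$

Then $\operatorname{rank}(\hat\Delta)\le d+r$. Comparing $\hat X$ with $Z+X$ gives

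$$F(\hat\Delta)\le F(X)+2\mu\|Z\|_*=F(X)+o(\theta_nN)\quad\text{whenever }\operatorname{rank}(X)\le d-r. \tag{5}$$

We use no other property of $\hat X$. Our results therefore also hold for feasible points whose objective is within $o(\theta_nN)$ of the minimum.

### 2.2 Probabilistic Tools

We use the standard inequalities in [4]: Gaussian concentration, Bernstein, Efron–Stein, symmetrization, contraction and Sudakov minoration. We also need the following results.

- **(T1)** [2] If a fixed $\Omega$ has at most $a$ entries per row and $b$ per column, then $\mathbb E\|W\|_2\le(1+\epsilon)(\sqrt a+\sqrt b)+C_\epsilon\sqrt{\log n}$ for every $\epsilon>0$.
- **(T2)** [17] If adding or removing one element of $\Omega$ changes $f(\Omega)$ by at most $b$, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp(-t^2/(2Nb^2+2bt/3))$.
- **(T3)** (Warren's bound, in the form of [20].) Any $q\ge v$ real polynomials of degree at most three in $v$ variables have at most $(Cq/v)^v$ sign patterns in $\{-,0,+\}^q$.

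Call $\Omega$ *regular* if it has $(1+o(1))np$ entries in every row and $(1+o(1))D$ in every column. By Chernoff's bound, the $o(1)$ can be chosen so that this has probability at least $1-n^{-2}$.

By (T1), $\mathbb E\|W\|_2\le(1+o(1))\mu_c$, both unconditionally and given a regular $\Omega$. Concentration gives $\|W\|_2\le(1+o_P(1))\mu_c$ and $\|W\|_F^2=(1+o_P(1))N$. W.h.p., every row of $W$ has squared norm at most $2np$.

**Definition 1.** ***Negligible matrix:*** *A random matrix $X$ is negligible if $\|\mathcal P_\Omega X\|_1=o_P(N)$ and $\|X\|_*=o_P(B)$.*

The first condition holds whenever $\|\mathcal P_\Omega X\|_F^2=o_P(N)$.

**Lemma 1.** *If $X$ is negligible, then $\|X\|_1=o_P(mn)$.*

*Proof.* Symmetrization, contraction, and the comparison of random signs with Gaussians give
$$\mathbb E\sup_{\|X\|_*\le1}\big(p\|X\|_1-\|\mathcal P_\Omega X\|_1\big)\le C\,\mathbb E\|W\|_2.$$
Hence $p\|X\|_1\le\|\mathcal P_\Omega X\|_1+O_P(\mu_c)\|X\|_*=o_P(N)$. □

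## 3 Optimization over Frames

In this section $m/n\to0$, $0<\rho<\infty$ and $0<\theta<1$. Put $k=d+r$. Then $k/D\to\rho$ and $\mu^2m/N\to\theta^2$.

### 3.1 Objective Function on Frames

As in [15], we eliminate the right factor. We drop the orthonormality of the left factor, which turns the elimination into a ridge regression. A *frame* is a matrix $U\in\mathbb R^{m\times k}$ with rows $u_i^T$. For $M\in\mathbb R^{k\times n}$, let

$$H(U,M)=\|\mathcal P_\Omega(UM)-W\|_F^2+\|M\|_F^2+\mu^2\|U\|_F^2.$$

We have $H(U,M)\ge2F(UM)$. Every matrix of rank at most $k$ has a factorization that attains equality.

Let $S_j$ be the set of rows observed in column $j$, and put $A_S=I+\sum_{i\in S}u_iu_i^T$. The minimizer $M_U$ of $H(U,\cdot)$ has columns $A_{S_j}^{-1}\sum_{i\in S_j}E_{ij}u_i$. With $e_j=(E_{ij})_{i\in S_j}$,

$$H(U):=H(U,M_U)=\sum_je_j^T(I+U_{S_j}U_{S_j}^T)^{-1}e_j+\mu^2\|U\|_F^2, \tag{6}$$

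$$H(U,M)-H(U)=\|\mathcal P_\Omega(U(M-M_U))\|_F^2+\|M-M_U\|_F^2. \tag{7}$$

Fix a frame. Let $S$ contain each row independently with probability $p$, and let $i$ be an independent uniform row. Define the random quantities

$$u=u_i,\qquad A=A_{S\setminus\{i\}},\qquad \ell=u^TA^{-1}u,\qquad x=\frac1{1+\ell},$$

and the deterministic quantities

$$h=1-\mathbb Ex,\qquad \kappa=\mathbb E\|u\|^2,\qquad \Sigma=pU^TU,\qquad Q=\mathbb EA_S^{-1},\qquad z=\frac{\operatorname{tr}Q}k.$$

The Sherman–Morrison formula gives

$$I-Q=\mathbb E\sum_{a\in S}A_S^{-1}u_au_a^T=D\,\mathbb E[xA^{-1}uu^T]. \tag{8}$$

Taking traces yields $z=1-hD/k$. Since $\operatorname{tr}(I+U_SU_S^T)^{-1}=|S|-k+\operatorname{tr}A_S^{-1}$, the sum in (6) has mean $N(1-h)$. This leads to the deterministic objective

$$J(U)=1-h+\theta^2\kappa.$$

We will also use the identity $Dh=\mathbb E\operatorname{tr}[U_SU_S^T(I+U_SU_S^T)^{-1}]$. By eigenvalue interlacing, it shows that

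$$\text{zeroing $a$ rows and projecting the rows off $b$ directions changes $h$ by at most }\frac am+\frac bD. \tag{9}$$

### 3.2 Minimum of the Objective Function

The function $J$ is not convex. We find its minimum through an inequality that holds for every frame and is asymptotically tight for Gaussian frames. Related extremal results are Mourtada's bound for unregularized least squares [19] and the moment bounds for random subframes in [9].

**Lemma 2.** *Every frame satisfies*
$$\frac h{\sqrt z}+\frac{\|Q-zI\|_F^2}{2D}\le\sqrt{\frac{\kappa\,\big(h(1-h)-\operatorname{Var}x\big)}{1-p}}. \tag{10}$$

*Proof.* Multiply (8) by $Q^{-1/2}$, take the trace, and apply Cauchy–Schwarz:
$$\frac{\operatorname{tr}(Q^{-1/2}-Q^{1/2})}D=\mathbb E[x\,u^TQ^{-1/2}A^{-1}u]\le\sqrt{\mathbb E[x^2\ell]}\,\sqrt{\mathbb E[u^TQ^{-1/2}A^{-1}Q^{-1/2}u]}.$$
Here $\mathbb E[x^2\ell]=\mathbb E[x(1-x)]=h(1-h)-\operatorname{Var}x$. Restricting the expectation that defines $Q$ to the event $i\notin S$ gives $\mathbb E[A^{-1}\mid i]\preceq Q/(1-p)$. So the last expectation is at most $\kappa/(1-p)$.

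The function $t^{-1/2}-t^{1/2}$ has second derivative at least one on $(0,1]$. Expand it around $z$ and sum over the eigenvalues of $Q$. Since $k(1-z)=Dh$, this bounds the normalized trace from below by the left side of (10). □

For $0\le t<\min(1,\rho)$, put
$$\kappa_\rho(t)=\frac t{(1-t)(1-t/\rho)}.$$
This function is strictly convex, and its derivative $(1-t^2/\rho)/[(1-t)(1-t/\rho)]^2$ increases from $1$ to $\infty$. Hence $1-t+\theta^2\kappa_\rho(t)$ has a unique minimizer, which is the number $h_*$ in (3). Denote the minimum by $J_*<1$, and put

$$\kappa_*=\kappa_\rho(h_*),\qquad z_*=1-\frac{h_*}\rho,\qquad \ell_*=\frac{h_*}{1-h_*},\qquad c_*=\frac{\kappa_*}\rho.$$

**Definition 2.** ***Optimal sequence:*** *A deterministic sequence of frames is optimal if $J(U)\to J_*$.*

**Lemma 3.** *(I) Every sequence of frames has $\liminf J(U)\ge J_*$.*

*(II) Along an optimal sequence, $h\to h_*$, $\kappa\to\kappa_*$, $\|Q-z_*I\|_*=o(D)$, and $\ell\to\ell_*$ in probability.*

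*(III) There is an optimal sequence with at most $d-r$ nonzero columns.*

*Proof.* By (10), $\kappa\ge(1-p)\kappa_{k/D}(h)$. So every finite limit point of $(h,\kappa)$ satisfies $h<\min(1,\rho)$ and $\kappa\ge\kappa_\rho(h)$. This proves (I) and the first two limits in (II). Since $h_*/\sqrt{z_*}=\sqrt{\kappa_*h_*(1-h_*)}>0$, inequality (10) then forces $\operatorname{Var}x\to0$ and $\|Q-zI\|_F^2=o(D)$. The rest of (II) follows.

For (III), take $k'=d-r$ columns with independent $N(0,\kappa_*/k')$ entries, and let $\bar h$ be the mean of $h$ over this choice. Given $A$, the variable $\ell$ has mean $\kappa_*\operatorname{tr}(A^{-1})/k'$ and variance $O(1/k')$. By Efron–Stein, $\operatorname{tr}A^{-1}$ has variance $O(D)$.

The trace of (8) now gives $\ell=\kappa_*(1-\bar h/\rho)+o_P(1)$. Hence $\bar h/(1-\bar h)=\kappa_*(1-\bar h/\rho)+o(1)$, and so $\bar h\to h_*$. The mean of $J$ therefore tends to $J_*$. Choose a realization at which $J$ is at most its mean, and pad it with zero columns. □

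### 3.3 Structure of Optimal Frames

An optimal frame need not be Gaussian. The next two lemmas show that its prediction variance is nevertheless determined.

**Lemma 4.** *Along an optimal sequence, $\|\Sigma-c_*I\|_*=o(D)$ and $\mathbb E\,|\|u\|^2-\kappa_*|\to0$.*

*Proof.* By (9), zeroing any $o(m)$ rows changes $h$ by $o(1)$. By Lemma 3(I), it then lowers $\kappa$ by only $o(1)$. Thus $\|u\|^2$ is uniformly integrable. Since $\ell\le\|u\|^2$, we obtain
$$\mathbb E|\ell-\ell_*|\to0,\qquad \mathbb E\big[|x-(1-h_*)|\,\|u\|^2\big]\to0.$$

Also $\|\mathbb E[A^{-1}\mid i]-Q\|_2\le p$ and $D\,\mathbb E[uu^T]=\Sigma$. So (8) gives $\|I-Q-(1-h_*)Q\Sigma\|_*=o(D)$. Multiplying on the right by the contraction $(I+(1-h_*)\Sigma)^{-1}$ and using Lemma 3(II), we get
$$\big\|(I+(1-h_*)\Sigma)^{-1}-z_*I\big\|_*=o(D).$$
The empirical spectral distribution of $\Sigma$ therefore concentrates at $(z_*^{-1}-1)/(1-h_*)=c_*$. Its mean $D\kappa/k$ also tends to $c_*$, and the eigenvalues are nonnegative. This proves the first claim.

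It follows that $\mathbb E|u^T(Q-z_*I)u|\le D^{-1}\operatorname{tr}(\Sigma\,|Q-z_*I|)\to0$. Hence $\mathbb E[\ell\mid i]-z_*\|u\|^2\to0$ in $L^1$. As $\ell_*/z_*=\kappa_*$, the second claim follows. □

Fix $L=2\max(\kappa_*,c_*)$. Call a frame *bounded* if $\|u_i\|^2\le L$ for all $i$ and $\|\Sigma\|_2\le L$.

For any frame $U$, obtain $U'$ by zeroing the rows of squared norm above $L$. Put $U''=U'\Pi$, where $\Pi$ projects onto the eigenvectors of $pU^TU$ with eigenvalue at most $L$. Then $U''$ is bounded. Along an optimal sequence, Lemma 4 shows that only $o(m)$ rows and $o(D)$ directions are removed. By (9) and Lemma 3(I), the sequences $U'$ and $U''$ are then optimal as well.

Given the sample, the prediction at an unobserved row has variance

$$\tau=\sum_{a\in S\setminus\{i\}}(u^TA^{-1}u_a)^2=\ell-\|A^{-1}u\|^2.$$

**Lemma 5.** *Along an optimal sequence of bounded frames, $\mathbb E|\tau-R(\rho,\theta)|\to0$.*

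*Proof.* For $a\ne i$, put $\tilde A=A_{S\setminus\{i,a\}}$ and
$$b=u^T\tilde A^{-1}u_a,\qquad b'=u^T\tilde A^{-2}u_a,\qquad \ell_0=u^T\tilde A^{-1}u,\qquad \lambda=u_a^T\tilde A^{-1}u_a.$$
All four are at most $L$ in absolute value. We have $\ell=\ell_0$ if $a\notin S$, and $\ell=\ell_1:=\ell_0-b^2/(1+\lambda)$ if $a\in S$. For a function $g$ of $(i,a,S\setminus\{i,a\})$, define

$$\mathcal E[g]:=p\,\mathbb E\sum_{a\ne i}g=\mathbb E\sum_{a\in S\setminus\{i\}}g=\frac p{1-p}\,\mathbb E\sum_{a\notin S\cup\{i\}}g. \tag{11}$$

These equalities also hold conditionally on $i$. Moreover,

$$\sum_{a\in S\setminus\{i\}}\frac{b^2}{(1+\lambda)^2}=\tau\le L,\qquad p\sum_{a\notin S\cup\{i\}}b^2=u^TA^{-1}\Sigma A^{-1}u-p\tau-p\ell^2\le L^2. \tag{12}$$

*Step 1: no single observation matters.* By (11), (12) and $\mathbb E|\ell-\ell_*|\to0$, both $\mathcal E[b^2|\ell_0-\ell_*|]$ and $\mathcal E[b^2|\ell_1-\ell_*|]$ tend to zero. Since $b^2\le(1+L)(\ell_0-\ell_1)$, we conclude that $\mathcal E[b^4]\to0$. Exchanging $i$ and $a$ also gives $\mathcal E[b^2|\lambda-\ell_*|]\to0$.

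*Step 2: conditional variance.* Adding $a$ to $S$ changes $\|A^{-1}u\|^2$ by at most $2|bb'|+Lb^2$. As in (12), $\mathcal E[b'^4]\le L^2\mathcal E[b'^2]=O(1)$. Efron–Stein and Cauchy–Schwarz now give $\mathbb E\operatorname{Var}(\tau\mid i)\to0$.

*Step 3: conditional mean.* Below, $\approx$ denotes a difference that tends to zero in $L^1$. By (11), (12) and Step 1,
$$\mathbb E[\tau\mid i]\approx(1-h_*)^2\,\mathbb E[u^TA^{-1}\Sigma A^{-1}u\mid i].$$
Replacing $\Sigma$ by $c_*I$ in this expression costs, in $L^1$, at most
$$\frac{\mathbb E\operatorname{tr}(\Sigma A_S^{-1}|\Sigma-c_*I|A_S^{-1})}{(1-p)D}\le\frac{L\|\Sigma-c_*I\|_*}{(1-p)D}\to0.$$
Thus $\mathbb E[\tau\mid i]\approx\beta(\ell_*-\mathbb E[\tau\mid i])$, where $\beta=(1-h_*)^2c_*=h_*(1-h_*)/(\rho-h_*)$. Solving gives
$$\mathbb E[\tau\mid i]\approx\frac{\beta\ell_*}{1+\beta}=\frac{h_*^2}{\rho-h_*^2}.$$
Together with Step 2, this proves the lemma. □

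### 3.4 Convergence Analysis

It remains to pass to the frame selected by the data. That frame has $mk=o(N)$ entries, which makes a union bound possible.

**Theorem 6.** *In the model of Section 2.1, let $m/n\to0$, $0<\rho<\infty$ and $0<\theta<1$. For every Lipschitz function $\varphi$,*
$$\frac1{mn}\sum_{i,j}\varphi(\hat X_{ij}-Z_{ij})\longrightarrow\mathbb E\,\varphi\big(\sqrt{R(\rho,\theta)}\,\xi\big)\quad\text{in probability}.$$
*In particular, the mean absolute error tends to $\sqrt{2R/\pi}$ times the noise level.*

*Proof.* By uniform approximation, we may assume that $\varphi'$ and $\varphi''$ are bounded. Put $T(U)=(mn)^{-1}\sum_{i,j}\varphi((UM_U)_{ij})$.

*Step 1: concentration for one frame.* Given $\Omega$, the sum in (6) is a Gaussian quadratic form with eigenvalues in $[0,1]$. Its conditional mean changes by at most one when an element of $\Omega$ is added or removed. Bernstein's inequality, Chernoff's bound for $|\Omega|$, and (T2) give, for $0<t<1$,
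$$\mathbb P\big(|H(U)-\mathbb EH(U)|>tN\big)\le Ce^{-ct^2N}. \tag{13}$$

Now let $U$ be bounded. The linear map $W\mapsto M_U$ is a contraction and $\|U\|_2^2\le L/p$. So, given $\Omega$, $T(U)$ is $O(N^{-1/2})$-Lipschitz in $W$. Its conditional mean is $(mn)^{-1}\sum_{i,j}\Phi(\tau_{ij})$, where
$$\Phi(s)=\mathbb E\varphi(\sqrt s\,\xi),\qquad \tau_{ij}=u_i^T(A_{S_j}^{-1}-A_{S_j}^{-2})u_i\in[0,L].$$
The function $\Phi$ is Lipschitz. Changing one element of $S_j$ changes $A_{S_j}^{-1}-A_{S_j}^{-2}$ by at most $3$ in nuclear norm. It therefore changes the conditional mean by $O(\|U\|_2^2/(mn))=O(1/N)$. Gaussian concentration and (T2) give
$$\mathbb P\big(|T(U)-\mathbb ET(U)|>t\big)\le Ce^{-ct^2N},\qquad \mathbb ET(U)=\mathbb E\Phi(\tau)+O(p). \tag{14}$$

*Step 2: rounding.* Write $\hat\Delta=U_0M$ with $H(U_0,M)=2F(\hat\Delta)$. By (5), (13) and Lemma 3(III),
$$H(U_0,M)\le(J_*+o_P(1))N.$$
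In particular, w.h.p. $\|M\|_F^2\le N$ and $\|U_0\|_F^2\le Cm$.

Put $\epsilon=m/n$. Round the entries of $U_0$, independently and without bias, to adjacent points of $(\epsilon/\sqrt k)\mathbb Z$. The result $U$ satisfies $\|U-U_0\|_F\le\epsilon\sqrt m$. For regular $\Omega$, the mean of $\|\mathcal P_\Omega((U-U_0)M)\|_F^2$ over the rounding is at most $2D\epsilon^2\|M\|_F^2/k$. Fix a rounding that meets this bound. Then $\hat\Delta-UM$ is negligible, and $H(U,M)\le(J_*+o_P(1))N$.

W.h.p., $U$ lies in a deterministic set of at most $(C/\epsilon)^{mk}=e^{o(N)}$ lattice points. Apply (13) to these points and their trimmed versions, and apply (14) to the bounded trimmed versions. A union bound gives $H(V)=N(J(V)+o_P(1))$ for $V=U,U',U''$. It also shows that $T(U'')$ is within $o_P(1)$ of the deterministic functional $\mathbb E\Phi(\tau)$ evaluated at $U''$.

Consequently $J(U)\to J_*$ in probability. Lemmas 3–5 hold for every optimal sequence, so their conclusions hold in probability at these random frames. In particular, $T(U'')\to\Phi(R)$.

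*Step 3: trimming.* The matrix $U-U'$ has squared Frobenius norm $o_P(m)$ and is supported on $o_P(m)$ rows. Those rows contain $o_P(N)$ observations, and $\|\mathcal P_\Omega(UM)\|_F^2=O_P(N)$. By Cauchy–Schwarz, $(U-U')M$ is negligible. The same rows of $W$ have total squared norm $o_P(N)$, so
$$H(U',M)\le H(U,M)+o_P(N)\le H(U')+o_P(N).$$

Next, $M_{U''}=\Pi M_{U''}$, and hence $U'M_{U''}=U''M_{U''}$. Therefore
$$H(U',M_{U''})=H(U'')+\mu^2(\|U'\|_F^2-\|U''\|_F^2)=H(U')+o_P(N).$$
Apply (7) to both $M$ and $M_{U''}$, with the frame $U'$. This shows that $\|M-M_{U''}\|_F^2$ and $\|\mathcal P_\Omega(U'(M-M_{U''}))\|_F^2$ are $o_P(N)$. So $U'(M-M_{U''})$ is negligible.

Altogether, $\hat\Delta-U''M_{U''}$ is negligible. The theorem follows from Lemma 1 and Step 2. □

**Corollary 7.** *For $0<\theta<1$, the variance in Theorem 6 has the following properties.*

*(I) $R(\rho,\theta)=R(1/\rho,\theta)$, and $R$ is strictly increasing in $\rho$ on $(0,1]$.*

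*(II) $R\sim(1-\theta)^2\min(\rho,1/\rho)$ as $\rho\to0$ or $\rho\to\infty$.*

*(III) As $\theta\to0$, $R$ tends to $\rho/(1-\rho)$ for $\rho<1$ and to $1/(\rho-1)$ for $\rho>1$. At the peak, $R(1,\theta)\sim(4\theta)^{-2/3}$.*

*Proof.* Put $s=h_*/\sqrt\rho$. Then $R=s^2/(1-s^2)$, and $s$ is the smallest positive zero of
$$1+s^2-(\rho^{1/2}+\rho^{-1/2})s-\theta\sqrt{1-s^2}.$$
This expression is positive at $s=0$ and, for $s>0$, strictly decreasing in $\rho^{1/2}+\rho^{-1/2}$. This gives (I). Letting that coefficient tend to infinity gives (II). For (III), equation (3) shows that $h_*\to\min(1,\rho)$, and at $\rho=1$ it reads $(1-h_*)^3=\theta^2(1+h_*)$. □

## 4 Extensions to All Aspect Ratios

When $m$ and $n$ are comparable, the union bound of Section 3.4 is unavailable. We now locate the overfitting region by different arguments, which also allow $\theta=0$.

**Definition 3.** ***Truncated error:*** *Let $\mathcal L(\Delta)=(mn)^{-1}\sum_{i,j}\min(\Delta_{ij}^2,1)$. The estimator $\hat X$ is consistent if $\mathcal L(\hat\Delta)\to0$ in probability.*

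If the entries of $Z$ lie in a fixed bounded interval, consistency implies that the predictions clipped to that interval have vanishing mean squared error.

### 4.1 Cost of Fitting the Noise

By duality, any $X$ with $\mathcal P_\Omega X=W$ has $\|X\|_*\ge\|W\|_F^2/\|W\|_2\ge(1-o_P(1))B$. We show that this cost is attainable as soon as the rank is much larger than $D$.

**Lemma 8.** *For each $\epsilon>0$ there is a random $X_0$ with $\|\mathcal P_\Omega X_0-W\|_F^2=o_P(N)$ such that, w.h.p., $\|X_0\|_*\le(1+\epsilon)B$ and $\|X_0\|_2\le C_\epsilon B/m$.*

*Proof.* Let $y=\lim m/n$. If $y=0$, take $X_0=W$ and use $\|W\|_*\le\sqrt m\|W\|_F$ and $\mu_c\le4B/m$.

Suppose $y>0$. Put $\bar W=W/\sqrt{np}$ and $T_a=(\bar W\bar W^T)^a\bar W$. Let $b_a$ be the $(a+1)$-st moment of the Marchenko–Pastur law of ratio $y$. Then $b_0=1$ and $b_a^{1/(2a+2)}\to1+\sqrt y$ as $a\to\infty$. We claim that for fixed $a$ and $a'$,
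$$\mathbb E\langle\mathcal P_\Omega T_a,\mathcal P_\Omega T_{a'}\rangle=m(b_ab_{a'}+o(1)). \tag{15}$$

Expand the left side over pairs of walks from a row $i$ to a column $j$, of lengths $2a+1$ and $2a'+1$. A pair contributes only if it uses every edge an even number of times in total. A shape with $v$ vertices and $e$ edges contributes $O(n^vp^e(np)^{-(a+a'+1)})$, where $v-1\le e\le a+a'+1$. This is $o(m)$ unless the shape is a tree with every edge used twice. If $ij$ is not an edge of the tree, the condition $(i,j)\in\Omega$ costs a further factor $p\to0$.

If $ij$ is an edge of the tree, each walk crosses it an odd number of times and crosses every other edge an even number of times. So each walk uses $ij$ once, and the two subtrees meet only in that edge. A tree with $w$ row vertices has weight $m(y^{w-1}+o(1))$, so the sum factors over the two walks. Closing each walk by the step $j\to i$ gives the tree count for the Marchenko–Pastur moments [1, Chapter 3]. This proves (15).

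It follows that $\|\mathcal P_\Omega T_a-b_a\bar W\|_F^2=o_P(m)$, and hence $\operatorname{tr}(\bar W\bar W^T)^{a+1}=\langle\bar W,T_a\rangle=m(b_a+o_P(1))$. Take $X_0=\sqrt{np}\,T_a/b_a$. Hölder's inequality gives
$$\|X_0\|_*\le m\sqrt{np}\,\big(b_a^{-1/(2a+2)}+o_P(1)\big).$$
For a large fixed $a$, this is at most $(1+\epsilon)B$ w.h.p. The spectral bound follows from $\|\bar W\|_2\le2+o_P(1)$. □

**Lemma 9.** *Fix $\epsilon>0$ and let $q\to\infty$.*

*(I) W.h.p. there is an $X_1$ of rank at most $q$ with*
$$\|X_1\|_*\le(1+2\epsilon)B,\quad \langle W,X_1\rangle=N+o_P(N),\quad \|\mathcal P_\Omega X_1-W\|_F^2\le(C_\epsilon D/q+o_P(1))N.$$

*(II) If $q/D\to\infty$, w.h.p. there is an $X^\circ$ of rank at most $q$ with $\mathcal P_\Omega X^\circ=W$ and $\|X^\circ\|_*\le(1+3\epsilon)B$.*

*Proof.* Split the singular values of $X_0$ evenly to write $X_0=PV^T$. Put $X_1=q^{-1}\sum_{t\le q}(Pg_t)(Vg_t)^T$, with independent standard Gaussian vectors $g_t$. Condition on the data.

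Each matrix $(Pg_t)(Vg_t)^T$ has mean $X_0$. Its nuclear norm has mean at most $\|X_0\|_*$ and second moment at most $3\|X_0\|_*^2$. Chebyshev's inequality gives the first two assertions of (I). Also, with $P_i$ and $V_j$ denoting rows,
$$\mathbb E\|\mathcal P_\Omega(X_1-X_0)\|_F^2\le\frac3q\sum_{(i,j)\in\Omega}\|P_i\|^2\|V_j\|^2\le\frac{6D}q\|X_0\|_2\|X_0\|_*\le\frac{C_\epsilon DN}q.$$
By Markov's inequality, some realization satisfies all three assertions.

For (II), apply (I) with $q'=\lfloor q/2\rfloor$. The residual $W-\mathcal P_\Omega X_1$ has Frobenius norm $o_P(\sqrt N)$. Let $G$ be an independent $m\times q'$ standard Gaussian matrix. Since $q'\gg D\gg\log n$, w.h.p. $G_{S_j}G_{S_j}^T\succeq q'I/4$ for all $j$. Solving column by column gives an $M$ with
$$\mathcal P_\Omega(GM)=W-\mathcal P_\Omega X_1,\qquad \|M\|_F=o_P(\sqrt{N/q'}).$$
Then $\|GM\|_*\le\|G\|_F\|M\|_F=o_P(B)$. Take $X^\circ=X_1+GM$. □

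### 4.2 A Comparison Inequality

For Gaussian measurements, interpolators of nearly minimal norm are controlled through Gordon's theorem [13, 23]. For entry sampling we use the following substitute. Its proof replaces one coordinate at a time, as does the proof of the contraction principle.

Put $\psi(t)=\mathbb E(\xi t-\xi^2)_+$. This function is even, convex, zero at the origin, and positive elsewhere.

**Lemma 10.** *For every nonempty compact set $\mathcal S$ of matrices,*
$$\mathbb E\sup_{X\in\mathcal S}\Big[\sum_{\Omega}\min(E_{ij}X_{ij},E_{ij}^2)+p\sum_{\Omega^c}\psi(X_{ij})\Big]\le\mathbb E\sup_{X\in\mathcal S}\langle W,X\rangle. \tag{16}$$

*Proof.* We replace the terms on the left by those on the right, one entry at a time. Fix $(i,j)$, condition on the other entries, and let $g(X)$ be the sum of their current terms. Write $\Psi(f)=\sup_X[g(X)+f(X_{ij})]$. For real $e$, put $f_e(t)=\min(et,e^2)$ and $f_e^+(t)=(et-e^2)_+$. We claim that
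$$\Psi(f_e)+\Psi(f_e^+)\le\Psi(t\mapsto et)+\Psi(0). \tag{17}$$
Indeed, $f_e(t)+f_e^+(t')$ is at most $et$ if $f_e^+(t')=0$, and at most $et'$ otherwise.

The functional $\Psi$ is convex and monotone, so
$$0\le\Psi(p\psi)-\Psi(0)\le p\big(\mathbb E\Psi(f_\xi^+)-\Psi(0)\big).$$
Combining this with (17) gives
$$p\,\mathbb E\Psi(f_\xi)+(1-p)\Psi(p\psi)\le p\,\mathbb E\Psi(t\mapsto\xi t)+(1-p)\Psi(0),$$
which is the required replacement. □

### 4.3 Complexity of Low-Rank Matrices

A matrix of rank $\rho D$ may have many more parameters than there are observations. We show that it has few effective parameters if most of its entries are small.

**Definition 4.** ***Simple class:*** *A deterministic class $\mathcal C$ of matrices is $\alpha$-simple if there are at most $e^{\alpha N}$ polynomial maps $f$, each of degree at most three in at most $\alpha N$ variables, with the following property. Outside at most $\alpha m$ rows and $\alpha n$ columns, every $\Delta\in\mathcal C$ equals $f(w)+\Delta_1$ for some $f$, $w$ and $\Delta_1$ with $\|\Delta_1\|_*\le\alpha B$.*

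The use of sign patterns in the next lemma follows [21].

**Lemma 11.** *For every $\gamma>0$ there is an $\alpha>0$ such that every sequence of $\alpha$-simple classes satisfies:*

*(I) W.h.p., for all $\Delta\in\mathcal C$,*
$$\|W\|_F^2-\|\mathcal P_\Omega\Delta-W\|_F^2+\sum_\Omega\min(\Delta_{ij}^2,1)\le\gamma N.$$

*(II) $\mathbb E\sup_{\Delta\in\mathcal C}\big[\mathcal L(\Delta)-N^{-1}\sum_\Omega\min(\Delta_{ij}^2,1)\big]\le\gamma+o(1)$.*

*Proof.* Fix $K\ge1$ and $0<\epsilon<1$. Let $[\cdot]$ denote entrywise clipping to $[-K,K]$, and condition on a regular $\Omega$.

The set $\{\mathcal P_\Omega\Delta_1:\|\Delta_1\|_*\le\alpha B\}$ has Gaussian width at most $2\alpha N$. By Sudakov minoration, it has an $\epsilon\sqrt N$-net of size at most $\exp(C\alpha^2N/\epsilon^2)$.

For a net point $P$ and a map $f$, consider the signs of $P_{ij}+f_{ij}(w)-l\epsilon$, for $(i,j)\in\Omega$ and integers $|l|\le K/\epsilon+1$. They determine each observed entry of $[P+f(w)]$ to within $\epsilon$. By (T3), there are at most $(CK/(\epsilon\alpha))^{\alpha N}$ such patterns. The exceptional rows and columns contain at most $4\alpha N$ observations.

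So, for $\alpha$ small in terms of $K$ and $\epsilon$, the set $\{\mathcal P_\Omega[\Delta]:\Delta\in\mathcal C\}$ has a $4\epsilon\sqrt N$-net in $[-K,K]^\Omega$ of size at most $\exp(\epsilon^2N/K^2)$. The Gaussian maximal inequality gives $\sup_{\mathcal C}\langle W,[\Delta]\rangle\le8\epsilon N$, both w.h.p. and in conditional mean.

For (I), sum the scalar inequality
$$e^2-(t-e)^2+[t]^2\le2e[t]+(|e|-K)_+^2$$
over $\Omega$, and take $K$ large and $\epsilon$ small. For (II), symmetrization and contraction bound the expectation by $CN^{-1}\mathbb E\sup_{\mathcal C}\langle W,[\Delta]\rangle\le8C\epsilon+o(1)$. Irregular sets $\Omega$ contribute only to the $o(1)$ term. □

The next lemma is an approximate counterpart of the sparse basis argument in [8], which concerns low-rank matrices with many exact zeros.

**Lemma 12.** *For each $0<\alpha<1$ there is a $c>0$ such that, for every fixed $\bar\rho\ge2$ and all large $n$, the class*
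$$\{\Delta:\operatorname{rank}(\Delta)\le2\bar\rho D,\ \mathcal L(\Delta)\le\eta\},\qquad \eta=\frac c{\bar\rho\log\bar\rho},$$
*is $\alpha$-simple.*

*Proof.* Put $q=2\bar\rho D$ and $s=\lceil10q/\alpha\rceil$.

*Step 1: interpolation from sampled rows.* Among $s+1$ vectors $v_a$ spanning a space of dimension at most $q$, all but at most $2q$ are combinations of the others with a coefficient vector of norm at most one. To see this, stack them as rows, and let $\Pi$ project onto the column space of the resulting matrix. Then $v_a=\sum_b\Pi_{ab}v_b$. If $\Pi_{aa}\le1/2$, solving for $v_a$ gives coefficients of squared norm $\Pi_{aa}/(1-\Pi_{aa})\le1$. Since $\operatorname{tr}\Pi\le q$, at most $2q$ indices fail this condition.

Draw lists $I$ and $J$ of $s$ independent uniform rows and columns. Call a row *good* if it is such a combination of the rows in $I$, and define good columns likewise. By exchangeability, the expected fraction of bad rows is at most $2q/(s+1)$, and the same holds for columns.

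Put $t^2=5\eta s$. Four applications of Markov's inequality, each with factor five, give lists with at most $\alpha m$ bad rows, at most $\alpha n$ bad columns, and
$$\sum\min\big((\Delta_{\cdot J})_{ab}^2,1\big)\le t^2m,\qquad \sum\min\big((\Delta_{I\cdot})_{ab}^2,1\big)\le t^2n. \tag{18}$$
Let $\Lambda=\Delta_{IJ}$. Collecting the coefficients gives matrices $P$ and $V$, with $\|P\|_F^2\le m$ and $\|V\|_F^2\le n$, such that on good rows and columns
$$\Delta=P\Lambda V,\qquad \Delta_{\cdot J}=P\Lambda,\qquad \Delta_{I\cdot}=\Lambda V.$$

*Step 2: separation of the large entries.* Write $\Delta_{\cdot J}=C_1+C_0$ and $\Delta_{I\cdot}=T_1+T_0$, where $C_1$ and $T_1$ contain the entries of absolute value above one. Let $G$ be the pseudoinverse of the part of $\Lambda$ with singular values above $t$. On good rows and columns,
$$\Delta=C_1GT_1+\big\{P(\Lambda-\Lambda G\Lambda)V+P\Lambda GT_0+C_0G\Lambda V-C_0GT_0\big\}.$$
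Here $\|\Lambda-\Lambda G\Lambda\|_2\le t$ and $\|G\|_2\le1/t$, while $\Lambda G$ and $G\Lambda$ are orthogonal projections. By (18), each term in braces has nuclear norm at most $t\sqrt{mn}$. Their sum therefore has nuclear norm at most $C\sqrt{\eta\bar\rho/\alpha}\,B$.

*Step 3: counting.* By (18), $C_1$ and $T_1$ together have at most $5\eta s(m+n)$ nonzero entries among $s(m+n)$ positions. The number of possible supports is at most $\exp(C\alpha^{-1}\bar\rho\eta\log(e/\eta)N)$. For fixed supports, $C_1GT_1$ is a cubic map of at most $C\alpha^{-1}\bar\rho\eta N+s^2$ variables. Finally, $s^2=O(D^2)=o(N)$ because $p\to0$. All the requirements of Definition 4 hold once $c$ is small in terms of $\alpha$. □

**Theorem 13.** *In the model of Section 2.1, for each $0<\gamma<1$ there is a $c_\gamma>0$ with the following property. For every fixed $\bar\rho\ge2$, w.h.p. every matrix $X$ with*
$$\operatorname{rank}(X)\le\bar\rho\,mp,\qquad \|\mathcal P_\Omega(X-Y)\|_F^2\le(1-\gamma)N$$
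*satisfies $\mathcal L(X-Z)\ge c_\gamma/(\bar\rho\log\bar\rho)$.*

*Proof.* The matrix $\Delta=X-Z$ has rank at most $2\bar\rho D$ for large $n$. W.h.p., all such $\Delta$ satisfy $\|W\|_F^2-\|\mathcal P_\Omega\Delta-W\|_F^2>\gamma N/2$. By Lemma 11(I), applied with $\gamma/2$, none of them belongs to the class in Lemma 12. □

For $m/n\to0$, Theorem 6 and Corollary 7(II) show that the dependence on $\bar\rho$ is optimal up to the logarithm.

### 4.4 Consistency Analysis

**Theorem 14.** *In the model of Section 2.1, let $\hat X$ be a global minimizer of (1).*

*(I) If $\theta\ge1$, or $\rho=0$, or $\rho=\infty$, then $\hat X$ is consistent.*

*(II) If $0\le\theta<1$ and $0<\rho<\infty$, then there is a $c>0$ such that $\mathcal L(\hat X-Z)\ge c$ w.h.p.*

*Proof. Case $\theta\ge1$.* Taking $X=0$ in (5) gives $\|\hat\Delta\|_*=O_P(B)$ and
$$\tfrac12\|\mathcal P_\Omega\hat\Delta\|_F^2+\mu\|\hat\Delta\|_*\le\langle W,\hat\Delta\rangle+o(N).$$
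Bounding the inner product by $\|W\|_2\|\hat\Delta\|_*$ yields $\|\mathcal P_\Omega\hat\Delta\|_F^2=o_P(N)$. Bounding it next by $\|W\|_F\|\mathcal P_\Omega\hat\Delta\|_F$ yields $\|\hat\Delta\|_*=o_P(B)$. Lemma 1 applies.

*Case $\rho=0$.* The matrices of rank at most $2d$ are the image of a quadratic map in $2d(m+n)=o(N)$ variables. For every $\alpha$, they therefore form an $\alpha$-simple class when $n$ is large. By (5), $\|\mathcal P_\Omega\hat\Delta-W\|_F^2\le\|W\|_F^2+o(N)$. Lemma 11(I) gives $\sum_\Omega\min(\hat\Delta_{ij}^2,1)=o_P(N)$. The supremum in Lemma 11(II) is nonnegative and has mean tending to zero. Hence $\mathcal L(\hat\Delta)=o_P(1)$.

*Case $\rho=\infty$, $\theta<1$.* Since $\epsilon$ is arbitrary in Lemma 9(II), w.h.p. there is an interpolant $X^\circ$ of $W$ with rank at most $d-r$ and $\|X^\circ\|_*\le(1+o_P(1))B$. Taking $X=(1-\theta_n)X^\circ$ in (5) gives
$$F(\hat\Delta)/\theta_n\le(1-\theta_n/2)\|W\|_F^2+o_P(N).$$
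Thus $\|\hat\Delta\|_*=O_P(B)$. Completing the square, we obtain
$$\frac1{2\theta_n}\|\mathcal P_\Omega\hat\Delta-(1-\theta_n)W\|_F^2+\big(\mu_c\|\hat\Delta\|_*-\langle W,\hat\Delta\rangle\big)\le o_P(N).$$
The term in parentheses is at least $-o_P(N)$. Hence $\tilde X=\hat\Delta/(1-\theta_n)$ satisfies $\|\mathcal P_\Omega\tilde X-W\|_F^2=o_P(N)$. It also follows that, for some deterministic $\epsilon_n\to0$, w.h.p. $\tilde X$ lies in the nuclear norm ball $\mathcal S$ of radius $(1+\epsilon_n)B$.

Let $\Gamma$ be the supremum on the left of (16) for this ball. Then $\Gamma\ge0$, and Lemma 10 gives $\mathbb E\Gamma\le(1+o(1))N$. Evaluating at $\tilde X$ shows that w.h.p.
$$\Gamma\ge N-o_P(N)+p\sum_{\Omega^c}\psi(\tilde X_{ij}).$$
So $\mathbb E(N-\Gamma)_+=o(N)$, and therefore $\mathbb E(\Gamma-N)_+=o(N)$. It follows that $\sum_{\Omega^c}\psi(\tilde X_{ij})=o_P(mn)$. The function $\psi$ is bounded away from zero outside every neighbourhood of the origin, and $|\Omega|=o_P(mn)$. This proves consistency.

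*Case $0<\rho<\infty$, $\theta<1$.* Choose $\epsilon$ with $\theta(1+2\epsilon)<1$, and take $X_1$ from Lemma 9(I) with $q=d-r$. For fixed $t>0$,
$$F(tX_1)-F(0)\le\big(-t[1-\theta(1+2\epsilon)]+Ct^2+o_P(1)\big)N.$$
Take $t$ small and use (5). For some $\gamma>0$, w.h.p. $\|\mathcal P_\Omega(\hat X-Y)\|_F^2\le2F(\hat\Delta)\le(1-\gamma)N$. Theorem 13 with $\bar\rho=\rho+2$ gives (II). □

## 5 Conclusions

For sparse uniform sampling, Gaussian noise, and signals satisfying (4), we have located the overfitting region of the model of [15]. The model is inconsistent exactly when the rank bound is of the order of the number of observations per column and the penalty is asymptotically below the spectral norm of the noise. For $m/n\to0$ and $0<\theta<1$, we have also obtained the limiting error distribution throughout that region. It is Gaussian, and its variance peaks at $d=mp$ and is symmetric under $\rho\mapsto1/\rho$.

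These results concern global and near-global minimizers, and do not assert that a particular algorithm reaches them. We have not proved convergence of the untruncated mean squared error, nor found the exact error curve when $m$ and $n$ are comparable.

## References

[1] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, second edition, 2010.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44(4):2479–2506, 2016.

[3] M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 116(32):15849–15854, 2019.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] E. J. Candès and Y. Plan. Matrix completion with noise. *Proc. IEEE*, 98(6):925–936, 2010.

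[6] Y. Chen, Y. Chi, J. Fan, C. Ma, and Y. Yan. Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 30(4):3098–3121, 2020.

[7] V. Erba, E. Troiani, L. Zdeborová, and F. Krzakala. The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks. Preprint, 2025.

[8] A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Trans. Inform. Theory*, 64(11):6990–6995, 2018.

[9] M. Haikin, R. Zamir, and M. Gavish. Frame moments and Welch bound with erasures. In *ISIT*, 2018.

[10] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[11] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50(2):949–986, 2022.

[12] R. H. Keshavan and A. Montanari. Regularization for matrix completion. In *ISIT*, 2010.

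[13] F. Koehler, L. Zhou, D. J. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. In *NeurIPS*, 2021.

[14] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 39(5):2302–2329, 2011.

[15] Y. Liu, F. Shang, H. Cheng, and J. Cheng. Nuclear norm regularized least squares optimization on Grassmannian manifolds. In *UAI*, 2014.

[16] Y. Ma. LoRA's second descent extends beyond parameter parity. arXiv:2610.04507, 2026.

[17] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[18] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[19] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50(4):2157–2178, 2022.

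[20] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316:573–577, 1993.

[21] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

[22] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[23] L. Zhou, Z. Dai, F. Koehler, and N. Srebro. Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188, 2023.
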